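# ON REUSING THE SCALING MATRIX IN AN ARC-SEARCH INTERIOR-POINT ALGORITHM FOR SEMIDEFINITE OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** The arc-search algorithm of Kheirfam and Moslemi [4] computes the Nesterov-Todd scaling once per iteration and keeps it for the corrector step, where it is out of date. We ask what this reuse does. We show that the Newton system is nonsingular for every scaling matrix whenever the extreme eigenvalues of $XS$ have ratio at most $9$. For matrices of order $n\ge3$ this constant is best possible, even for the Alizadeh-Haeberly-Overton direction. For neighborhood parameters $\theta\le1/6$ the algorithm needs $O(\sqrt n\log(\mu^0/\varepsilon))$ iterations. If $\theta\le1/20$ and the optimal solution is unique and strictly complementary, it has Q-order at least $3/2$ with its original step size and converges Q-quadratically with the longest step. The neighborhood stays fixed, and each iteration has one corrector.

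## 1. Introduction

Semidefinite optimization (SDO) minimizes a linear function over an affine section of the cone of positive semidefinite matrices. Primal-dual interior-point methods (IPMs) for SDO must symmetrize the equation $XS=\mu I$ before linearizing it. The Monteiro-Zhang (MZ) family [11, 24] does this with a scaling matrix. It includes the Alizadeh-Haeberly-Overton (AHO) direction [2] and the Nesterov-Todd (NT) direction [15].

For a general scaling matrix the Newton system may be singular. It is nonsingular when the symmetrized product is positive semidefinite [18, 20]. Monteiro and Zanjácomo [14] gave a sufficient condition of a different kind, namely
$$\|X^{1/2}SX^{1/2}-\nu I\|_2\le\gamma\nu\quad\text{for some }\nu>0,\tag{1}$$
with $\gamma=1/2$. This condition was strengthened by Monteiro and Todd [12] and by Tunçel and Wolkowicz [21]. To our knowledge, the largest admissible $\gamma$ has not been determined.

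The scaling also affects the local convergence of the Mizuno-Todd-Ye (MTY) predictor-corrector method [9]. An example of Kojima et al. [5] suggests that superlinear convergence requires forcing the iterates to approach the solution tangentially to the central path. Accordingly, the results for the NT direction and its relatives use shrinking neighborhoods, repeated correctors, conditions on the iterates, or special problems [5, 8, 16, 19]. For the AHO direction, Kojima et al. [6] proved quadratic convergence under strict complementarity and nondegeneracy. Under the same assumptions, Ji et al. [3] obtained Q-order $3/2$ when the corrector scalings have bounded condition numbers, and Q-order $2$ when the predictor scalings do too. NT scalings do not meet these conditions in general. Recently, Mohammad-Nezhad et al. [10] obtained superlinear convergence without strict complementarity from higher derivatives of AHO paths, under a regularity hypothesis.

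Yang [23] replaced the predictor line by an ellipse, and Kheirfam and Moslemi [4] carried this method over to SDO. Their corrector is linearized at the predicted point but symmetrized with the NT scaling of the *previous* point. The analysis in [4, Lemma 4.2] treats the two scaled matrices at the predicted point as equal. They never are, since their increments are orthogonal and not both zero. The corrector is therefore an MZ direction to which that analysis does not apply. It also differs from the corrector of Yamashita and Yang [22], which reuses the whole coefficient matrix.

The aim of this paper is to find out what the out-of-date scaling does. We prove three results.

- The largest admissible constant in (1) is $\gamma=4/5$ for every $n\ge3$ (Theorem 3.3).
- For $\theta\le1/6$ the iteration bound stated in [4] holds (Theorem 4.3). We do not cover the value $\theta=1/4$ used there, and Example 1 shows the obstacle.
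- For $\theta\le1/20$ and a unique, strictly complementary solution, the Q-order is at least $3/2$, and the longest step gives Q-quadratic convergence (Theorem 5.4). The proof depends on the scaling being out of date.

We know of no published quadratic convergence result for a method that uses only NT scalings, a fixed neighborhood and a single corrector.

Section 2 describes the search directions and the algorithm. Section 3 treats the Newton system with an arbitrary scaling. Sections 4 and 5 contain the global and the local analysis, and Section 6 concludes the paper.

We use the following notation. The space of symmetric $n\times n$ matrices is $\mathbb S^n$, where $n\ge2$. The Frobenius and spectral norms are $\|\cdot\|$ and $\|\cdot\|_2$. For a pair of matrices, $\|(x,s)\|^2=\|x\|^2+\|s\|^2$. The symmetric and skew-symmetric parts of $M$ are $H(M)$ and $K(M)$, so that
$$\operatorname{Tr}(M^2)=\|H(M)\|^2-\|K(M)\|^2.\tag{2}$$
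Finally, $E_{ij}$ has the entry $1$ in position $(i,j)$ and zeros elsewhere.

## 2. SDO problem and search directions

We consider the pair
$$\min\{\operatorname{Tr}(CX):\operatorname{Tr}(A_iX)=b_i,\ i=1,\dots,m,\ X\succeq0\},\tag{P}$$
$$\max\Big\{b^Ty:\sum_{i=1}^my_iA_i+S=C,\ S\succeq0\Big\},\tag{D}$$
with linearly independent $A_i\in\mathbb S^n$. Since $S$ determines $y$, we write points as $Z=(X,S)$. The set $\mathcal F^0$ of feasible pairs with $X,S\succ0$ is assumed nonempty. For $Z\in\mathcal F^0$ put
$$\mu(Z)=\frac{\operatorname{Tr}(XS)}n,\qquad \delta(Z)=\Big\|\frac{X^{1/2}SX^{1/2}}{\mu(Z)}-I\Big\|,\qquad\kappa(Z)=\frac{\lambda_{\max}(XS)}{\lambda_{\min}(XS)},$$
and let $\mathcal N_F(\theta)=\{Z\in\mathcal F^0:\delta(Z)\le\theta\}$. For $\gamma<1$, condition (1) is equivalent to $\kappa(Z)\le(1+\gamma)/(1-\gamma)$.

Let $L=\{x\in\mathbb S^n:\operatorname{Tr}(A_ix)=0,\ i=1,\dots,m\}$. The MZ system with scaling matrix $P$ depends only on $Q=P^TP\succ0$. With right-hand side $R\in\mathbb R^{n\times n}$, it is the square system
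$$(x,s)\in L\times L^\perp,\qquad H\big(Q(Xs+xS-R)\big)=0.\tag{3}$$
The AHO direction has $Q=I$. The NT direction has $Q=W$, where the *NT matrix* $W\succ0$ is defined by $WXW=S$. The *corrector* at $Z$ is the solution of (3) with $R=\mu(Z)I-XS$.

For nonsingular $G$ and $c>0$, the change of frame
$$X\to GXG^T,\quad S\to cG^{-T}SG^{-1},\quad Q\to G^{-T}QG^{-1},\quad R\to cGRG^{-1}\tag{4}$$
preserves (3), if $x$ and $L$ transform like $X$, and $s$ and $L^\perp$ like $S$. It also preserves $\delta$ and $\kappa$, and it maps the NT matrix to a positive multiple of the new NT matrix. The *NT frame* of $Z$ is a frame in which
$$X=S=V=\operatorname{diag}(v_1,\dots,v_n),\qquad 0<v_1\le\dots\le v_n,\qquad\mu=1,\qquad W=I.$$
It is unique up to an orthogonal $G$.

Let $\mathcal D(R)$ denote the solution of (3) with $Q=W$. In the NT frame, (3) prescribes $H(V(x+s))=H(R)$, and $x,s$ are the orthogonal projections of $x+s$. Hence $\mathcal D(R)$ is well defined, and in that frame
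$$\|\mathcal D(R)\|\le\|R\|/v_1.\tag{5}$$

Put $\dot Z=\mathcal D(XS)$ and $\ddot Z=-2\mathcal D(\dot X\dot S)$. The ellipse of [4, 23], parametrized by $t=\sin(\alpha)\in[0,1]$, is
$$Z(t)=Z-t\dot Z+g\ddot Z,\qquad g=1-\sqrt{1-t^2}\le t^2.$$
With norms taken in the NT frame, let
$$\psi(t)=t^4\big(\|\ddot X\ddot S\|+\|\dot X\dot S\|\big)+t^3\big(\|\dot X\ddot S\|+\|\ddot X\dot S\|\big).$$
The step size of [4] is the root $t_q\in(0,1]$ of $\psi(t)=\theta(1-t)$. The *longest step* $t_{\max}$ is the supremum of all $t<1$ such that $Z([0,t])\subset\mathcal N_F(2\theta)$. Lemma 4.1 shows that $t_q\le t_{\max}$.

> **Algorithm 1: Arc-search with one scaling per iteration**
>
> Let $\theta\in(0,1/6]$, $\varepsilon\ge0$ and $Z^0\in\mathcal N_F(\theta)$ be given. For $k=0,1,\dots$, while $\mu^k:=\mu(Z^k)>\varepsilon$, do
>
> Step 1: Compute the NT matrix $W^k$ of $Z^k$ and the directions $\dot Z,\ddot Z$.
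>
> Step 2: Choose $t_k\in[t_q,t_{\max}]$ and set $Z'=Z(t_k)$. If $t_k=1$, stop, because $Z'$ is optimal.
>
> Step 3: Compute the corrector $(x,s)$ at $Z'$ with $Q=W^k$.
>
> Step 4: Set $Z^{k+1}=Z'+(x,s)$.

With $t_k=t_q$ this is the algorithm of [4], apart from the value of $\theta$.

## 3. Technical results

The inequality in the first lemma is known from [11, 13].

**Lemma 3.1.** *A real matrix $M$ satisfies $H(QM)=0$ for some $Q\succ0$ if and only if it is similar to a real skew-symmetric matrix. In that case $\operatorname{Tr}M=0$ and $\|H(M)\|\le\|K(M)\|$, with equality only for $M=0$.*

*Proof.* For $Q=P^TP$, the equation $H(QM)=0$ says that $PMP^{-1}$ is skew-symmetric. Then $\operatorname{Tr}M=0$ and $\operatorname{Tr}(M^2)=-\|PMP^{-1}\|^2$, and (2) gives the rest. $\square$

We apply this lemma in the NT frame of the current point, whatever $Q$ may be. This choice of frame produces the sharp constant.

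**Lemma 3.2.** *Let $X=S=V=\operatorname{diag}(v_1,\dots,v_n)$ with $0<v_1\le\dots\le v_n$. Let $(x,s)$ solve (3) for some $Q\succ0$ and some $R\in\mathbb S^n$. Put $M=Vs+xV-R$, $\rho=\|(x,s)\|$ and $d=(v_n-v_1)/2$. Then*
$$v_1\rho-\|R\|\le\|H(M)\|\le\|K(M)\|\le d\rho.\tag{6}$$

*Proof.* Let $a=x+s$ and $f=x-s$. Since $\operatorname{Tr}(xs)=0$, we have $\|a\|=\|f\|=\rho$. Moreover,
$$H(M)_{ij}=\frac{v_i+v_j}2\,a_{ij}-R_{ij},\qquad K(M)_{ij}=\frac{v_j-v_i}2\,f_{ij}.\tag{7}$$
This gives the outer inequalities, and Lemma 3.1 gives the middle one. $\square$

**Theorem 3.3.** *Let $\kappa_2=7+4\sqrt3$, and let $\kappa_n=9$ for $n\ge3$.*

(i) *If $Z\in\mathcal F^0$ and $\kappa(Z)\le\kappa_n$, then (3) has exactly one solution for every $Q\succ0$ and every $R$.*

(ii) *For every $\kappa>\kappa_n$ there are an SDO problem of order $n$ with $m=1$ and a point $Z\in\mathcal F^0$ with $\kappa(Z)=\kappa$ at which the AHO system is singular.*

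*In particular, for $n\ge3$ the largest admissible constant in (1) is $\gamma=4/5$.*

*Proof.* For (i), let $(x,s)$ solve (3) with $R=0$, and suppose that $\rho>0$ in the NT frame. By (6) we have $M\ne0$, so Lemma 3.1 gives
$$v_1\rho\le\|H(M)\|<\|K(M)\|\le d\rho.$$
Hence $v_n>3v_1$, that is, $\kappa(Z)>9$. This proves (i) for $n\ge3$.

For $n=2$, the matrix $H(M)$ has diagonal $(h_1,-h_1)$ and off-diagonal entry $h_2$. Put $\chi=v_1^{-2}+v_2^{-2}$, so that $\chi\ge8/(v_1+v_2)^2$. By (7),
$$\rho^2=\chi h_1^2+\frac{8h_2^2}{(v_1+v_2)^2}\le\frac\chi2\|H(M)\|^2<\frac{\chi d^2}2\rho^2.$$
With $z=v_2/v_1+v_1/v_2$, the inequality $\chi d^2>2$ reads $z(z-2)>8$. This is equivalent to $z>4$, and hence to $(v_2/v_1)^2>\kappa_2$.

For (ii) with $n=3$, take $V=\operatorname{diag}(1,1,\sqrt\kappa)$, so that $d>1$. Let
$$a=E_{12}+E_{21},\qquad f=E_{13}+E_{31},\qquad x=\frac{a+f}2,\qquad s=\frac{a-f}2.$$
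Then $\operatorname{Tr}(xs)=0$ and
$$M=Vs+xV=\begin{bmatrix}0&1&d\\1&0&0\\-d&0&0\end{bmatrix}.$$
The eigenvalues $0$ and $\pm i\sqrt{d^2-1}$ are distinct and lie on the imaginary axis, so $M$ is similar to a real skew-symmetric matrix. For $n>3$, extend $V$ by ones on the diagonal and extend $a,f$ by zeros.

For $n=2$, take $V=\operatorname{diag}(1,\sqrt\kappa)$, $a=\operatorname{diag}(v_1^{-1},-v_2^{-1})$ and $f=\sqrt{\chi/2}\,(E_{12}+E_{21})$. Again $\operatorname{Tr}(xs)=0$. Since $\operatorname{Tr}M=0$ and $\det M=\chi d^2/2-1>0$, the same conclusion holds.

In each case let $A_1=s$, $b_1=\operatorname{Tr}(sV)$ and $C=V$. Then $(V,V)\in\mathcal F^0$. By Lemma 3.1, $(x,s)$ is a nonzero solution of (3) with $R=0$ for some $Q$. The change of frame with $G=Q^{1/2}$ turns $Q$ into $I$. $\square$

## 4. Complexity analysis

We use two standard facts, see [11]. First, (2) gives
$$\mu(Z)\,\delta(Z)\le\|H(XS)-\mu(Z)I\|\tag{8}$$
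in every frame. Second, a continuous path of feasible pairs $(X,S)$ for the linear constraints that starts in $\mathcal F^0$ stays there as long as $H(XS)\succ0$, because $XS$ remains nonsingular.

The predictor estimate is essentially that of [4, Lemmas 4.1 and 4.3].

**Lemma 4.1.** *Let $\theta\le1/6$ and $Z\in\mathcal N_F(\theta)$. Then $\mu(Z(t))=(1-t)\mu(Z)$ and $\theta/\sqrt n\le t_q\le t_{\max}$. If $t_{\max}<1$, then $Z(t_{\max})\in\mathcal N_F(2\theta)$.*

*Proof.* We work in the NT frame. Since $t^2-2g=-g^2$,
$$H(X(t)S(t))=(1-t)V^2+g^2H(\ddot X\ddot S-\dot X\dot S)-tg\,H(\dot X\ddot S+\ddot X\dot S).$$
Taking traces gives the formula for $\mu$. For $t\le t_q$ we get
$$\|H(X(t)S(t))-(1-t)I\|\le\theta(1-t)+\psi(t)\le2\theta(1-t),$$
so $t_q\le t_{\max}$.

Next, $\dot X+\dot S=V$ gives $\|\dot Z\|^2=n$ and $\|\dot X\dot S\|\le n/2$. By (5), $\|\ddot Z\|\le1.1n$. Therefore $\psi(\theta/\sqrt n)\le1.2\theta^4+1.1\theta^3<\theta(1-\theta)$, which implies $t_q\ge\theta/\sqrt n$.

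The last assertion follows by continuity, since the eigenvalues of $X(t)S(t)$ are at least $(1-2\theta)(1-t)$ for $t<t_{\max}$. $\square$

The next lemma shows that a corrector contracts quadratically for any scaling.

**Lemma 4.2.** *Let $Z'\in\mathcal F^0$ with $\delta=\delta(Z')\le1/3$, and let $Q\succ0$ be arbitrary. Then the corrector $(x,s)$ at $Z'$ is well defined, and $Z^+=Z'+(x,s)$ satisfies*
$$Z^+\in\mathcal F^0,\qquad\mu(Z^+)=\mu(Z'),\qquad\delta(Z^+)\le\tfrac43\delta^2.$$
*If $\delta\le1/10$, then in the NT frame of $Z'$,*
$$\|(x,s)\|\le0.11,\qquad\|X's+xS'+X'S'-I\|\le0.0061.\tag{9}$$

*Proof.* Since $\kappa(Z')\le2$, Theorem 3.3 applies. We use Lemma 3.2 in the NT frame of $Z'$, where $R=I-V^2$ and $\|R\|=\delta$. We have $v_n\ge1$, $v_1\ge\sqrt{1-\delta}$ and $v_n^2-v_1^2\le\sqrt2\,\delta$. Hence $d\le0.39\delta$, and (6) gives
$$\rho\le\frac{\delta}{\sqrt{1-\delta}-0.39\delta}\le1.46\delta,\qquad\|M\|\le\sqrt2\,d\rho.$$
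For $\delta\le1/10$, the first bound on $\rho$ yields (9).

Since $H(xs)=(a^2-f^2)/4$ and $\operatorname{Tr}(a^2f^2)\ge0$, we have $\|H(xs)\|\le\rho^2/\sqrt8$. Thus
$$\|H(M)\|+\|H(xs)\|\le(0.57+0.76)\delta^2\le\tfrac43\delta^2.$$
For $\tau\in[0,1]$,
$$(V+\tau x)(V+\tau s)-I=-(1-\tau)R+\tau M+\tau^2xs.$$
The right-hand side has trace zero, and its symmetric part has norm at most $(1-\tau)\delta+\frac43\tau\delta^2<1$. So the whole segment lies in $\mathcal F^0$ and has $\mu=1$. Applying (8) at $\tau=1$ finishes the proof. $\square$

**Theorem 4.3.** *For $\theta\le1/6$, Algorithm 1 is well defined and $Z^k\in\mathcal N_F(\theta)$ for all $k$. For $0<\varepsilon<\mu^0$ it stops after at most $\lceil\theta^{-1}\sqrt n\log(\mu^0/\varepsilon)\rceil$ iterations.*

*Proof.* If $Z^k\in\mathcal N_F(\theta)$ and $t_k<1$, the two lemmas give $\delta(Z^{k+1})\le\frac43(2\theta)^2\le\theta$ and $\mu^{k+1}\le(1-\theta/\sqrt n)\mu^k$. $\square$

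**Example 1.** An MZ corrector need not map $\mathcal N_F(1/2)$ into $\mathcal N_F(1/4)$. For small $\epsilon>0$, take $X=\operatorname{diag}(\frac12+\epsilon,1)$, $S=I$ and
$$x=\begin{bmatrix}0.365-1.4\epsilon&0.19\\0.19&0.145\end{bmatrix},\qquad s=\begin{bmatrix}0.4&-0.3\\-0.3&-0.21\end{bmatrix}.$$
Then $M=Xs+xS+XS-I$ has trace zero. At $\epsilon=0$,
$$\det M=0.000175>0,\qquad\operatorname{Tr}(xs)=0.00155>0,\qquad\operatorname{Tr}\big[((X+x)(S+s)-I)^2\big]>0.063>\tfrac1{16},$$
and these inequalities persist for small $\epsilon$.

Append a scalar block with $X=S=1$ and $x=-s$, chosen to make the total $\operatorname{Tr}(xs)$ zero. Append also $j$ scalar blocks with $X=1+(\frac12-\epsilon)/j$, $S=1$, $x=1-X$ and $s=0$. The matrix $M$ vanishes on the new blocks, $\mu=1$, and $\delta\le1/2$ for large $j$. Let $L^\perp$ be spanned by $s$. By Lemma 3.1 and Theorem 3.3, $(x,s)$ is the corrector for some $Q$, and the corrected point is outside $\mathcal N_F(1/4)$. We do not claim that the predictor of [4] can produce this point and this $Q$.

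## 5. Local convergence

In this section $\theta\le1/20$. We assume that (P) and (D) have unique solutions $X^*$ and $S^*$, and that $X^*+S^*\succ0$. Under strict complementarity, uniqueness is equivalent to primal and dual nondegeneracy [1]. After a fixed change of frame,
$$X^*=\operatorname{diag}(I,0),\qquad S^*=\operatorname{diag}(0,I),$$
and we partition all matrices accordingly. Constants in $O(\cdot)$ depend only on the data and on $\theta$. All estimates are asserted for sufficiently small $\mu$.

If $x\in L$ has $x_{12}=0$ and $x_{22}=0$, then $X^*+\tau x$ is optimal for small $\tau$, so $x=0$. The same argument applies to $L^\perp$. By linearity,
$$\|x_{11}\|=O(\|x_{12}\|+\|x_{22}\|),\qquad\|s_{22}\|=O(\|s_{12}\|+\|s_{11}\|)\qquad(x\in L,\ s\in L^\perp).$$

We use a rescaling familiar from the study of weighted paths [7, 17]. The *frame of level $\eta$* is given by (4) with $G=\operatorname{diag}(I,\eta^{-1}I)$ and $c=\eta^{-2}$. It divides $X_{12},S_{12}$ by $\eta$, divides $X_{22},S_{11}$ by $\eta^2$, and fixes $Z^*=(X^*,S^*)$. In this frame, every $(x,s)\in L\times L^\perp$ satisfies
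$$\|x_{11}\|=O(\eta\|x_{12}\|+\eta^2\|x_{22}\|),\qquad\|s_{22}\|=O(\eta\|s_{12}\|+\eta^2\|s_{11}\|).\tag{10}$$
We *normalize* a point $Z$ by passing to level $\eta=\sqrt{\mu(Z)}$, where its duality measure is $1$. We then write
$$U=X_{12},\qquad T=S_{12},\qquad\beta=\|(U,T)\|,\qquad\omega=\beta+\eta.$$

**Lemma 5.1.** *Let $\gamma\in\{1/20,1/10\}$, and let $Z\in\mathcal N_F(\gamma)$ be normalized, with NT matrix $W$. Then*

(i) *$X_{11}=I+O(\eta\omega)$, $S_{22}=I+O(\eta\omega)$ and $\|U+T\|=\beta+O(\eta)$;*

(ii) *$\|X-I\|\le1.1\gamma$, $\|S-I\|\le1.1\gamma$ and $\|W^{\pm1}-I\|\le0.55\gamma$;*

(iii) *$\|W_{12}\|\le\beta$ if $\gamma=1/20$.*

*Proof.* The identity $\operatorname{Tr}((X-X^*)(S-S^*))=0$ gives $\operatorname{Tr}X_{22}+\operatorname{Tr}S_{11}=n$. By (10), $\|X\|\le\operatorname{Tr}X\le2n+O(\eta)\|X-X^*\|$. So $X$ is bounded, and likewise $S$. Now (10), applied to $Z-Z^*$, gives the first two claims of (i). Expanding the same identity by blocks gives $\operatorname{Tr}(U^TT)=O(\eta\omega)$. Hence $\|U+T\|^2=\beta^2+O(\eta\beta+\eta^2)$, which proves (i).

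For (ii), put $P=W^{1/2}$ and $V=PXP=P^{-1}SP^{-1}$. Then $\operatorname{Tr}V^2=n$ and
$$\|V-I\|\le\frac{\gamma}{1+\sqrt{1-\gamma}}\le0.514\gamma.$$
Since $\operatorname{Tr}X+\operatorname{Tr}S=2n+O(\eta)$,
$$\operatorname{Tr}\big(V(P-P^{-1})^2\big)=\operatorname{Tr}X+\operatorname{Tr}S-2\operatorname{Tr}V=\|V-I\|^2+O(\eta).$$
As $V\succeq\sqrt{1-\gamma}\,I$, we get $\|P-P^{-1}\|\le0.53\gamma$. Consequently $\|P^{\pm1}\|_2\le1.027$ and $\|W^{\pm1}-I\|\le0.55\gamma$. The bound on $X$ follows from $X-I=P^{-1}(V-I)P^{-1}+(W^{-1}-I)$, and $S$ is treated in the same way.

For (iii), let a bar denote conjugation by $\operatorname{diag}(I,-I)$. Subtracting $\bar W\bar X\bar W=\bar S$ from $WXW=S$ gives
$$(W-\bar W)XW+\bar WX(W-\bar W)=(S-\bar S)-\bar W(X-\bar X)\bar W.$$
By (ii), $\|XW-I\|_2$ and $\|\bar WX-I\|_2$ are at most $0.09$. Therefore $1.82\|W_{12}\|\le\|T\|+1.06\|U\|\le1.5\beta$. $\square$

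The next lemma bounds the off-diagonal blocks along the ellipse, and both step sizes, in terms of $\beta$.

**Lemma 5.2.** *Let $Z\in\mathcal N_F(\theta)$ be normalized. Then, in the same frame,*

(i) *$\|(X(t)_{12},S(t)_{12})\|\le5.6\beta+O(\eta)$ for all $t\in[0,1]$;*

(ii) *$1-t_q=O(\omega)$ and $1-t_{\max}=O(\omega^2)$.*

*Proof.* By (5) and Lemma 5.1(ii), in the present frame
$$\|\mathcal D(R)\|\le\frac{1.0275^2}{\sqrt{0.95}}\|R\|\le1.1\|R\|,\qquad\beta\le0.055.$$
Let $(Y_X,Y_S)=Z-Z^*$. From $X^*S^*=0$ we get $XY_S+Y_XS=XS+Y_XY_S$. Thus
$$Z-Z^*=\dot Z+E,\qquad E=(E_X,E_S):=\mathcal D(Y_XY_S).$$
By Lemma 5.1(i),
$$Y_XY_S=\begin{bmatrix}UT^T&0\\U^TS_{11}+X_{22}T^T&U^TT\end{bmatrix}+O(\eta\omega).\tag{11}$$
The lower left block has norm at most $\|U+T\|+0.055\sqrt2\,\beta$, and each displayed diagonal block has norm at most $\beta^2/2$. Hence $\|Y_XY_S\|\le1.08\beta+O(\eta)$ and $\|E\|\le1.2\beta+O(\eta)\le0.07$.

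We have $\dot X\dot S=(Y_X-E_X)(Y_S-E_S)$ and $\|Y_X\|_2,\|Y_S\|_2\le1.055$. Therefore
$$\|\dot X\dot S\|\le\|Y_XY_S\|+1.5\|E\|+\tfrac12\|E\|^2\le3\beta+O(\eta),\qquad\|\ddot Z\|\le6.6\beta+O(\eta).\tag{12}$$
With $\sigma=1-t$,
$$Z(t)=Z^*+\sigma(Z-Z^*)+F,\qquad F=tE+g\ddot Z,\qquad\|F\|\le7.8\,t\beta+O(\eta).\tag{13}$$
The left-hand side of (i) is at most $\sigma\beta+\|F\|/\sqrt2$, which proves (i).

Since $\dot Z$ and $W^{\pm1}$ are bounded, (12) also gives $\theta(1-t_q)\le\psi(1)=O(\omega)$.

To estimate $t_{\max}$, call a matrix *thin* if its off-diagonal blocks are $O(\omega)$ and its diagonal blocks are $O(\omega^2)$. We claim that both components of $(x,s)=\mathcal D(R)$ are thin whenever $R$ is. They are $O(\omega)$, and $x_{11},s_{22}=O(\omega^2)$ by (10). So $N=Xs+xS-R$ is $O(\omega)$, with
$$N_{11}=s_{11}+O(\omega^2),\qquad N_{22}=x_{22}+O(\omega^2).$$
Since $W_{12}=O(\omega)$, the diagonal blocks of $H(WN)=0$ give $H(W_{11}s_{11})=O(\omega^2)$ and $H(W_{22}x_{22})=O(\omega^2)$. Taking inner products with $s_{11}$ and $x_{22}$ and using $W\succeq0.97I$ proves the claim.

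By (11), $Y_XY_S$ is thin, and hence so is $E$. A thin matrix stays thin when multiplied by a bounded matrix whose off-diagonal blocks are $O(\omega)$. Therefore $\dot X\dot S$, $\ddot Z$ and $F$ are thin.

For $t<1$, normalizing $Z(t)$ divides its off-diagonal blocks by $\sqrt\sigma$, and $X(t)_{22},S(t)_{11}$ by $\sigma$. By (13), the resulting pair $\tilde Z$ satisfies
$$\tilde Z-Z=O(\omega/\sqrt\sigma+\omega^2/\sigma).$$
For $c_1\ge1$ and $\sigma\ge c_1\omega^2$ this is $O(c_1^{-1/2})$. If $c_1$ is a sufficiently large constant, both matrices of $\tilde Z$ are positive definite and
$$\delta(\tilde Z)^2=\operatorname{Tr}\big((\tilde X\tilde S-I)^2\big)\le\theta^2+O(c_1^{-1/2})\le4\theta^2.$$
Thus $1-t_{\max}\le c_1\omega^2$. $\square$

It remains to show that $\beta=O(\eta)$ along the iteration. This is where the reuse of the scaling enters. As in the analysis of the AHO corrector in [6], we examine the off-diagonal block of the Newton equation.

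**Lemma 5.3.** *Let $Z$ and $Z^+$ be consecutive iterates of Algorithm 1, with associated quantities $\beta,\eta$ and $\beta_+,\eta_+$. Then*
$$\frac{\beta_+}{\eta_+}\le\frac34\cdot\frac\beta\eta+O(1).$$

*Proof.* Let $\sigma=1-t_k>0$, so that $\eta_+=\sqrt\sigma\,\eta$. We work at level $\eta_+$, which normalizes both $Z'\in\mathcal N_F(1/10)$ and $Z^+=Z'+(x,s)\in\mathcal N_F(1/20)$. Denote their off-diagonal blocks by $U',T'$ and $U^+,T^+$. If $W$ is the NT matrix of $Z$ at level $\eta$, then by (4) the corrector uses
$$Q=\begin{bmatrix}W_{11}&\sqrt\sigma\,W_{12}\\\sqrt\sigma\,W_{12}^T&\sigma W_{22}\end{bmatrix}.$$

Put $M=X's+xS'+X'S'-I=X^+S^+-I-xs$. By Lemma 5.1(ii), passing from the NT frame of $Z'$ to level $\eta_+$ enlarges the norms in (9) by a factor of at most $1.055$. Together with Lemma 5.2(i), this gives
$$\|(x,s)\|\le0.12,\qquad\|M\|\le0.007,\qquad\sqrt\sigma\,\|(U',T')\|\le5.6\beta+O(\eta).\tag{14}$$

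By (10), $x_{11}$ and $s_{22}$ are $O(\eta_+)$. The two expressions for $M$ and Lemma 5.1(i) therefore give
$$M_{12}=U^++T^++O(\eta_+),\qquad M_{21}^T=S'_{11}U^++T^+X'_{22}+s_{11}U'+T'x_{22}.$$
The upper right block of $QM+M^TQ=0$ becomes
$$\begin{aligned}&W_{11}(U^++T^+)+\sigma(S'_{11}U^++T^+X'_{22})W_{22}\\&\qquad=-\sigma(s_{11}U'+T'x_{22})W_{22}-\sqrt\sigma\,(W_{12}M_{22}+M_{11}^TW_{12})+O(\eta_+).\end{aligned}\tag{15}$$

The blocks $W_{11},W_{22}$ are within $0.03$ of $I$, and $S'_{11},X'_{22}$ are within $0.11$ of $I$. Also $\|U^++T^+\|=\beta_++O(\eta_+)$. So the left-hand side of (15) differs from $(1+\sigma)(U^++T^+)$ by at most $(0.03+0.2\sigma)\beta_++O(\eta_+)$. Its norm is therefore at least $0.97\beta_+-O(\eta_+)$.

By (14), Lemma 5.1(iii) and the Cauchy-Schwarz inequality, the right-hand side has norm at most
$$\big(1.03\cdot0.12\cdot5.6+0.007\sqrt2\big)\sqrt\sigma\,\beta+O(\eta_+)\le0.71\sqrt\sigma\,\beta+O(\eta_+).$$
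Hence $\beta_+\le\frac34\sqrt\sigma\,\beta+O(\eta_+)$. Dividing by $\eta_+=\sqrt\sigma\,\eta$ proves the lemma. $\square$

If the NT matrix were recomputed at $Z'$, then $Q$ would be close to $I$. The factors $\sigma$ and $\sqrt\sigma$ in (15), on which the proof rests, would be absent.

We can now state the main result on convergence.

**Theorem 5.4.** *Let $\theta\le1/20$, and suppose that (P) and (D) have a unique optimal pair $Z^*$, which is strictly complementary. Run Algorithm 1 with $\varepsilon=0$ from any $Z^0\in\mathcal N_F(\theta)$. Either it reaches $Z^*$ in finitely many iterations, or the following hold as $k\to\infty$.*

(i) *$\|Z^k-Z^*\|=\Theta(\mu^k)$.*

(ii) *$\mu^{k+1}=O((\mu^k)^{3/2})$ for every choice of $t_k\in[t_q,t_{\max}]$.*

(iii) *If $t_k=t_{\max}$ for all $k$, then $\mu^{k+1}=O((\mu^k)^2)$ and $\|Z^{k+1}-Z^*\|=O(\|Z^k-Z^*\|^2)$.*

*Proof.* By Theorem 4.3, $\mu^k\to0$, so the lemmas of this section apply for all large $k$. Lemma 5.3 then shows that $\beta_k/\eta_k$ is bounded, that is, $\omega_k=O(\sqrt{\mu^k})$.

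Undoing the normalization in Lemma 5.1 shows that every block of $Z^k-Z^*$ is $O(\mu^k)$. Conversely, $n\mu^k=\operatorname{Tr}X^k_{22}+\operatorname{Tr}S^k_{11}=O(\|Z^k-Z^*\|)$. This proves (i). Since $\mu^{k+1}=(1-t_k)\mu^k$, parts (ii) and (iii) follow from (i) and Lemma 5.2(ii). $\square$

When both diagonal blocks are present, Lemma 5.1(ii) shows that $W^k$ has condition number of order $1/\mu^k$ in the original frame. So Theorem 5.4 lies outside the bounded-condition hypotheses of [3].

**Remark 1.** Theorems 4.3 and 5.4 also hold for the MTY line search with the reused scaling. Take $g=0$ and $\psi(t)=t^2\|\dot X\dot S\|$. The identity in Lemma 4.1 becomes $H(X(t)S(t))=(1-t)V^2+t^2H(\dot X\dot S)$, and $\psi(\theta/\sqrt n)\le\theta^2/2$. The remaining proofs use only $0\le g\le t$.

**Remark 2.** Theorem 5.4 remains true if Step 3 uses any matrices $Q^k$ with bounded condition numbers. Scale them so that $\|Q^k\|_2=1$. At level $\eta_+$, the block $Q_{11}^{-1}$ is then bounded and $Q_{12},Q_{22}=O(\eta_+)$. Hence $M_{12}=O(\eta_+)$ and $\beta_+=O(\eta_+)$. For feasible starts and the NT predictor with the longest step, this raises the order $3/2$ of [3] to $2$.

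## 6. Conclusion

We studied the effect of keeping the predictor's NT scaling in the corrector of the arc-search algorithm of [4]. For $n\ge3$, every MZ system is nonsingular up to the eigenvalue ratio $9$, and no larger ratio has this property. The reuse preserves the iteration bound for $\theta\le1/6$. For $\theta\le1/20$ and a unique, strictly complementary solution, it gives Q-quadratic convergence with the longest step.

The constants $1/6$ and $1/20$ were not optimized, and we made no numerical experiments. We leave open whether the algorithm is valid for $\theta=1/4$, and how fast it converges when the solution is not unique.

## References

[1] F. Alizadeh, J.-P. A. Haeberly and M. L. Overton, Complementarity and nondegeneracy in semidefinite programming, *Math. Program.*, 77 (1997), 111–128.

[2] F. Alizadeh, J.-P. A. Haeberly and M. L. Overton, Primal-dual interior-point methods for semidefinite programming: Convergence rates, stability and numerical results, *SIAM J. Optim.*, 8 (1998), 746–768.

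[3] J. Ji, F. A. Potra and R. Sheng, On the local convergence of a predictor-corrector method for semidefinite programming, *SIAM J. Optim.*, 10 (1999), 195–210.

[4] B. Kheirfam and M. Moslemi, On the extension of an arc-search interior-point algorithm for semidefinite optimization, *Numer. Algebra Control Optim.*, 8 (2018), 261–275.

[5] M. Kojima, M. Shida and S. Shindoh, Local convergence of predictor-corrector infeasible-interior-point algorithms for SDPs and SDLCPs, *Math. Program.*, 80 (1998), 129–160.

[6] M. Kojima, M. Shida and S. Shindoh, A predictor-corrector interior-point algorithm for the semidefinite linear complementarity problem using the Alizadeh-Haeberly-Overton search direction, *SIAM J. Optim.*, 9 (1999), 444–465.

[7] Z. Lu and R. D. C. Monteiro, Error bounds and limiting behavior of weighted paths associated with the SDP map $X^{1/2}SX^{1/2}$, *SIAM J. Optim.*, 15 (2004), 348–374.

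[8] Z.-Q. Luo, J. F. Sturm and S. Zhang, Superlinear convergence of a symmetric primal-dual path following algorithm for semidefinite programming, *SIAM J. Optim.*, 8 (1998), 59–81.

[9] S. Mizuno, M. J. Todd and Y. Ye, On adaptive-step primal-dual interior-point algorithms for linear programming, *Math. Oper. Res.*, 18 (1993), 964–981.

[10] A. Mohammad-Nezhad, P. Sampourmahani and T. Terlaky, Ramification of weighted central paths and super-linear interior-point methods for semi-definite optimization, preprint, arXiv:2611.07080, 2026.

[11] R. D. C. Monteiro, Polynomial convergence of primal-dual algorithms for semidefinite programming based on the Monteiro and Zhang family of directions, *SIAM J. Optim.*, 8 (1998), 797–812.

[12] R. D. C. Monteiro and M. J. Todd, Path-following methods, in *Handbook of Semidefinite Programming*, Kluwer, Boston, 2000, 267–306.

[13] R. D. C. Monteiro and T. Tsuchiya, Polynomiality of primal-dual algorithms for semidefinite linear complementarity problems based on the Kojima-Shindoh-Hara family of directions, *Math. Program.*, 84 (1999), 39–53.

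[14] R. D. C. Monteiro and P. Zanjácomo, A note on the existence of the Alizadeh-Haeberly-Overton direction for semidefinite programming, *Math. Program.*, 78 (1997), 393–396.

[15] Y. E. Nesterov and M. J. Todd, Primal-dual interior-point methods for self-scaled cones, *SIAM J. Optim.*, 8 (1998), 324–364.

[16] F. A. Potra and R. Sheng, A superlinearly convergent primal-dual infeasible-interior-point algorithm for semidefinite programming, *SIAM J. Optim.*, 8 (1998), 1007–1028.

[17] M. Preiß and J. Stoer, Analysis of infeasible-interior-point paths arising with semidefinite linear complementarity problems, *Math. Program.*, 99 (2004), 499–520.

[18] M. Shida, S. Shindoh and M. Kojima, Existence and uniqueness of search directions in interior-point algorithms for the SDP and the monotone SDLCP, *SIAM J. Optim.*, 8 (1998), 387–396.

[19] C.-K. Sim, Superlinear convergence of an interior point algorithm on linear semi-definite feasibility problems, preprint, arXiv:2211.08215, 2022.

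[20] M. J. Todd, K. C. Toh and R. H. Tütüncü, On the Nesterov-Todd direction in semidefinite programming, *SIAM J. Optim.*, 8 (1998), 769–796.

[21] L. Tunçel and H. Wolkowicz, Strengthened existence and uniqueness conditions for search directions in semidefinite programming, *Linear Algebra Appl.*, 400 (2005), 31–60.

[22] M. Yamashita and Y. Yang, A one-factorization predictor-corrector long-step arc-search method and a curvature-amplified variant for semidefinite programming with a homogeneous self-dual embedding, preprint, arXiv:2609.34275, 2026.

[23] Y. Yang, A polynomial arc-search interior-point algorithm for linear programming, *J. Optim. Theory Appl.*, 158 (2013), 859–873.

[24] Y. Zhang, On extending some primal-dual interior-point algorithms from linear programming to semidefinite programming, *SIAM J. Optim.*, 8 (1998), 365–386.
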